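# Moment Alignment from One Extremal Point: A Short Proof with the Sharp Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

The moment alignment theorem of Chen, Si, Zhang and Zhao (2025) bounds the transfer measure in domain generalization by differences between the derivatives of the source losses. We give a short proof based on one point, the point where the largest drop in any source loss occurs. The theorem cannot be proved exactly as printed: a ridge regression example refutes its leading factor $1/2$. We prove it with factor $1$, which is sharp, and without its optimality-gap terms. Its second inequality keeps the printed constants and needs no Taylor expansion. We also make explicit two conditions on which the original argument relies, and show by example that neither can be omitted.

**Table 1: Ingredients of the two arguments.**

| | Chen et al. (2025) | This paper |
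|---|---|---|
| Midpoints between distributions | Yes | No |
| Transfer measure recomputed on a larger set | Yes | No |
| Optimality gaps carried through the proof | Yes | No |
| Taylor expansion for the derivative bounds | Repeated for each result | Once |
| Taylor expansion for the gradient-norm bound | Yes | No |

## 1 Introduction

A predictor is often deployed on a distribution other than the ones it was trained on. Domain generalization (DG) asks which properties of several source domains guarantee good performance on such a target. The *transfer measure* of Zhang et al. (2021) makes the question quantitative by comparing excess risks.

Hemati et al. (2023) bounded this measure by a Hessian difference, for one source and one target with a common minimizer. Chen et al. (2025) treat several sources and derivatives of every order. Their Theorem 1 assumes a common minimizer, as in Invariant Risk Minimization (IRM; Arjovsky et al., 2019). Their main result, Theorem 2, removes this assumption. Appendix E discusses these works and identifies the steps we borrow.

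Our proof starts from a Pareto optimal classifier and finds, among the nearly optimal classifiers, the largest drop in any source loss. If there is no drop, all excess risks have the same baseline and can be compared directly. Otherwise, for a small tolerance, the largest drop occurs on the boundary, where another source loss has risen as far as it may. The difference of those two losses then bounds every excess risk.

The paper makes three contributions:

- *A Short Proof:* One extremal point and one Taylor expansion give the bounds with and without IRM. No result of Chen et al. is used.
- *Fewer Terms:* The optimality gaps can be deleted from both inequalities of their Theorem 2. In the second, all higher derivatives can be deleted too.
- *Necessary Corrections:* Each departure from the printed statement is justified by a counterexample with quadratic losses.

## 2 Preliminaries

Let $\mathcal S=\{\mu_1,\dots,\mu_K\}$, with $K\ge2$, be the source domains. The target is a mixture $\mathcal T=\sum_j w_j\mu_j$. Write $\mathcal L_\mu(\theta)$ for the expected loss of the classifier $\theta\in\mathbb R^d$ on a domain $\mu$; it is linear in $\mu$. A subscript $i$ abbreviates $\mu_i$.

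Each $\mathcal L_i$ is $\nu$-strongly convex and $M$ times differentiable, with minimizer $\theta_i^*$. We fix $1\le N\le M$ and a weakly Pareto optimal point $\theta^*$, that is, a point satisfying
$$\max_i\ u^\top\nabla\mathcal L_i(\theta^*)\ge0\qquad\text{for all }u\in\mathbb R^d. \tag{1}$$
For $\delta_{\mathcal S}>0$ put
$$f_\mu=\mathcal L_\mu-\mathcal L_\mu(\theta^*),\qquad \Gamma=\{\theta:\max_i f_i(\theta)\le\delta_{\mathcal S}\},\qquad \delta=\frac{2\delta_{\mathcal S}}{\nu},\qquad G=\max_i\|\nabla\mathcal L_i(\theta^*)\|_2 .$$

Chen et al. require (1) for $u\in\Gamma-\theta^*$. This is equivalent, because $\Gamma$ is a neighborhood of $\theta^*$. They also choose $\theta^*$ to minimize $G$ among weakly Pareto optimal points, which our upper bounds do not need. The *IRM assumption* says that $\theta_i^*=\theta^*$ for all $i$. Asymptotic notation refers to $\delta\to0$ with the losses fixed.

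### 2.1 Transfer Measures

**Definition 1 (transfer measure; Zhang et al., 2021).** The excess risk of $\mu$ is $E_\mu=\mathcal L_\mu-\inf_\Gamma\mathcal L_\mu$, and
$$\mathrm T_\Gamma(\mu\|\mu')=\sup_\Gamma\,(E_{\mu'}-E_\mu).$$

For several sources, Chen et al. set $\mathrm T_\Gamma(\mathcal S\|\mathcal T)=\mathrm T_\Gamma(\mu^*\|\mathcal T)$, where the *center* is
$$\mu^*\in\arg\min_\mu\max_i\mathrm T_\Gamma(\mu_i\|\mu). \tag{2}$$
They do not specify the range of $\mu$. They describe $\mu^*$ as a center of mass, and their proof invokes its optimality with the two arguments of $\mathrm T_\Gamma$ exchanged. We cover both readings.

**Definition 2 (admissible centers).** A center is *admissible* if it is of one of two kinds.

- A *mixture center* is any mixture of the sources. This includes (2) with $\mu$ ranging over mixtures.
- A *minimax center* minimizes $\max_i\mathrm T_\Gamma(\mu\|\mu_i)$ over some class of distributions containing the sources, for example over all distributions.

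The center may depend on $\delta$.

### 2.2 The Published Bounds

Define the optimality gaps and the derivative discrepancies by
$$\Delta_i=\mathcal L_i(\theta^*)-\mathcal L_i(\theta_i^*),\qquad B^{(q)}_{ij}=\sum_{n=q}^N\frac{\delta^{n/2}}{n!}\,\big\|\nabla^n\mathcal L_j(\theta^*)-\nabla^n\mathcal L_i(\theta^*)\big\|_F .$$
Theorem 2 of Chen et al. asserts that
$$\mathrm T_\Gamma(\mathcal S\|\mathcal T)\le\tfrac12\max_{i\ne j}\big(\Delta_j-\Delta_i+B^{(1)}_{ij}\big)+o(\delta^{N/2}). \tag{P1}$$
It further asserts that if $g>0$ and $\min_\theta\max_i\|\nabla\mathcal L_i(\theta)\|_2\le g$, then
$$\mathrm T_\Gamma(\mathcal S\|\mathcal T)\le g\sqrt\delta+\tfrac12\max_{i\ne j}\big(\Delta_j-\Delta_i+B^{(2)}_{ij}\big)+o(\delta^{N/2}). \tag{P2}$$
Their proof of (P2) applies the gradient bound at $\theta^*$, so the hypothesis it uses is $G\le g$. For their choice of $\theta^*$, this is the printed hypothesis with the minimum taken over weakly Pareto optimal points.

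## 3 Theory of Moment Alignment

We first bound the transfer measure by a difference of source losses, and then pass to derivatives. The proofs are in Appendices A–C.

### 3.1 Bounding Transfer Measure

Strong convexity gives
$$f_i(\theta)\ge(\theta-\theta^*)^\top\nabla\mathcal L_i(\theta^*)+\tfrac\nu2\|\theta-\theta^*\|_2^2. \tag{3}$$
Taking the maximum over $i$ and using (1), we obtain
$$\|\theta-\theta^*\|_2\le\sqrt\delta\qquad\text{for all }\theta\in\Gamma. \tag{4}$$
In particular, $\Gamma$ is compact. Let
$$D=\max_{i,j}\ \max_\Gamma\,(f_j-f_i).$$

**Proposition 1 (extremal point bound).**

(a) For a mixture center, $\mathrm T_\Gamma(\mathcal S\|\mathcal T)\le D$ provided that no $\theta_i^*$ lies in $\Gamma\setminus\{\theta^*\}$. For a minimax center, the same bound holds without this proviso.

(b) For any center, $\mathrm T_\Gamma(\mathcal S\|\mathcal T)\le g\sqrt\delta$ whenever $g\ge\max\{G,\nu\sqrt\delta\}$.

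Under IRM, the proviso holds for every $\delta$. In general, (4) shows that it holds for all small $\delta$, so it costs nothing in a bound with an $o(\delta^{N/2})$ remainder.

### 3.2 Moment Alignment under IRM Assumption

**Theorem 1 (moment alignment under IRM).** Under the IRM assumption, for every admissible center and $2\le N\le M$,
$$\mathrm T_\Gamma(\mathcal S\|\mathcal T)\le\max_{i\ne j}B^{(2)}_{ij}+o(\delta^{N/2}).$$

This is Theorem 1 of Chen et al. in the form reached at the end of their proof. The case $N=2$ is their Hessian alignment corollary. Their displayed theorem raises the $n$-th norm to the power $n$, which is a misprint (see Proposition 2(a)).

### 3.3 Moment Alignment without IRM Assumption

**Theorem 2 (moment alignment).** For every admissible center,
$$\mathrm T_\Gamma(\mathcal S\|\mathcal T)\le\max_{i\ne j}B^{(1)}_{ij}+o(\delta^{N/2}), \tag{5}$$
with a remainder that is uniform in the target and the center. If $g>0$ and $G\le g$, then for any center,
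$$\mathrm T_\Gamma(\mathcal S\|\mathcal T)\le g\sqrt\delta\qquad\text{for all }\delta\le g^2/\nu^2. \tag{6}$$

The published forms follow by adding back the terms we have deleted.

**Corollary 1 (the published forms).**

(a) For every admissible center, (P1) holds with $1$ in place of $\frac12$.

(b) If $g>0$ and $G\le g$, then (P2) holds with its printed constants, for any center.

(c) If the gaps $\Delta_i$ are not all equal, then (P1) and (P2) hold exactly as printed, for any center.

## 4 Necessity of the Corrections

When the gaps are all equal, we depart from the printed theorem in three ways. The factor $\frac12$ in (P1) becomes $1$, the center in that bound must be admissible, and $g$ must bound the gradients at $\theta^*$. The next result, proved in Appendix D, shows that none of these changes can be undone.

**Proposition 2 (counterexamples).** The following hold already for quadratic losses and $N=2$.

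(a) There are sources for which (P1) fails for some target, however the center is chosen from the sources. So does Theorem 1 with the misprinted exponent.

(b) For the center (2) taken over mixtures, the leading factor $1$ in Theorem 1, in (5) and in Corollary 1(a) cannot be lowered.

(c) For the center (2) taken over all distributions, those three bounds can fail.

(d) Under the printed hypothesis on $g$, (P2) can fail for the center (2) taken over mixtures. In the same example IRM does not hold, and (P1) fails too.

The factor $\frac12$ originates in Proposition 2 of Chen et al., which claims that $\mathrm T_\Gamma(\mathcal S\|\mathcal T)\le\frac12\max_{i\ne j}\mathrm T_\Gamma(\mu_j\|\mu_i)$. Its proof compares $\mu^*$ with a midpoint that varies with the source $i$. Optimality of $\mu^*$ only allows comparison with one distribution serving all $i$. Example (a) refutes that proposition as well.

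## 5 Limitations and Future Directions

Like the original, Theorem 2 is local and concerns targets in the convex hull of the sources. Inequality (6) shows how strong this locality is: when $G>0$ and $\delta\le G^2/\nu^2$, gradients alone control the transfer measure. Understanding the benefit of higher-order alignment without IRM therefore calls for finer bounds or for larger $\delta$. For minimax centers, Proposition 1(a) is available at every $\delta$. We have not determined the best constant in (5) for that class of centers alone.

## 6 Conclusions

The moment alignment bounds follow from locating the largest drop in a source loss and expanding one difference of losses. The first inequality of the published theorem holds with the sharp factor $1$ and needs no optimality gaps. The second follows from strong convexity at the same extremal point.

## References

- I. Albuquerque, J. Monteiro, M. Darvishi, T. H. Falk, and I. Mitliagkas. Generalizing to unseen domains via distribution matching. arXiv:1911.00804, 2019.
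- M. Arjovsky, L. Bottou, I. Gulrajani, and D. Lopez-Paz. Invariant risk minimization. arXiv:1907.02893, 2019.
- Y. Chen, H. Si, G. Zhang, and H. Zhao. Moment alignment: Unifying gradient and Hessian matching for domain generalization. *UAI*, PMLR 286:705–736, 2025. arXiv:2506.07378.
- S. Hemati, G. Zhang, A. Estiri, and X. Chen. Understanding Hessian alignment for domain generalization. *ICCV*, 2023. arXiv:2308.11778.
- G. Zhang, H. Zhao, Y. Yu, and P. Poupart. Quantifying and improving transferability in domain generalization. *NeurIPS*, 2021. arXiv:2106.03632.

## A Proof of Proposition 1

Choose a source $k$ and a point $p\in\Gamma$ that jointly minimize $f_k(p)$, and put $m=-f_k(p)\ge0$. Every source, and hence every mixture $\mu$, satisfies $-m\le f_\mu\le\delta_{\mathcal S}$ on $\Gamma$. Since $E_{\mu^*}\ge0$ on $\Gamma$, any center satisfies
$$\mathrm T_\Gamma(\mathcal S\|\mathcal T)\le\max_\Gamma E_{\mathcal T}\le\delta_{\mathcal S}-f_k(p). \tag{7}$$

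**(a), mixture center $\mu^*=\sum_i v_i\mu_i$.** If $m=0$, then $E_\mu=f_\mu$ for every mixture $\mu$. Hence, on $\Gamma$,
$$E_{\mathcal T}-E_{\mu^*}=\sum_{i,j}v_iw_j(f_j-f_i)\le D.$$
If $m>0$, then $p\ne\theta^*$, so $p\ne\theta_k^*$ by the proviso. An interior minimizer of a convex function is a global minimizer, so $p$ lies on the boundary of $\Gamma$. Thus $f_j(p)=\delta_{\mathcal S}$ for some $j$, and the right side of (7) equals $f_j(p)-f_k(p)\le D$.

**(a), minimax center.** We have $E_k=f_k+m$ and $E_j\le f_j+m$, so $\mathrm T_\Gamma(\mu_k\|\mu_j)\le D$ for all $j$. Also $E_{\mathcal T}\le\sum_jw_jE_j$, because the infimum of an average is at least the average of the infima. Therefore
$$\mathrm T_\Gamma(\mu^*\|\mathcal T)\le\max_j\mathrm T_\Gamma(\mu^*\|\mu_j)\le\max_j\mathrm T_\Gamma(\mu_k\|\mu_j)\le D .$$

**(b).** Let $r=\sqrt\delta$ and $s=\|p-\theta^*\|_2$. By (4), $s\le r$, so $\frac\nu2(r+s)\le g$. By (3), the right side of (7) is at most
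$$\tfrac\nu2(r^2-s^2)+gs\le g(r-s)+gs=gr. \qquad\blacksquare$$

## B Proof of Theorems

The function $f_j-f_i$ vanishes at $\theta^*$. Taylor's formula with Peano remainder gives
$$(f_j-f_i)(\theta^*+u)=\sum_{n=1}^N\frac1{n!}\big\langle\nabla^n\mathcal L_j(\theta^*)-\nabla^n\mathcal L_i(\theta^*),\,u^{\otimes n}\big\rangle+o(\|u\|_2^N).$$
For $\theta^*+u\in\Gamma$, (4) gives $\|u^{\otimes n}\|_F=\|u\|_2^n\le\delta^{n/2}$. There are finitely many pairs $(i,j)$, so Cauchy–Schwarz yields
$$D\le\max_{i\ne j}B^{(1)}_{ij}+o(\delta^{N/2}).$$
Now (5) follows from Proposition 1(a), and (6) is Proposition 1(b). This proves Theorem 2. Under IRM all gradients vanish at $\theta^*$, so $B^{(1)}_{ij}=B^{(2)}_{ij}$ and Theorem 1 follows. $\blacksquare$

## C Proof of Corollary 1

Since $B^{(q)}_{ij}$ is symmetric in $i$ and $j$, a pair maximizing it can be ordered so that $\Delta_j\ge\Delta_i$. Hence
$$\max_{i\ne j}\big(\Delta_j-\Delta_i+B^{(q)}_{ij}\big)\ge\max_{i\ne j}B^{(q)}_{ij}\ge0 .$$
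Thus (5) gives (a), and (6) gives (b).

In (c), some gap is positive, so $G>0$. By (6) with $g=G$, the transfer measure tends to $0$. The right sides of (P1) and (P2) tend to $\frac12\max_{i\ne j}(\Delta_j-\Delta_i)>0$. $\blacksquare$

## D Proof of Proposition 2

This appendix is not used in the proofs above. In each example the sample space is finite, we prescribe the loss at each sample point, and the sources are point masses. Except in (c), every sample point is a source, so every distribution is a mixture of sources. Throughout, $\nu=1$, $\theta^*=0$, $N=2$ and $\delta_{\mathcal S}=\delta/2$. In (a)–(c), IRM holds and all gaps vanish.

### D.1 Part (a): The Factor One Half

Take $K=d=6$ and the ridge regression losses
$$\mathcal L_i(\theta)=\tfrac12\|\theta\|_2^2+\tfrac1{18}\theta_i^2 .$$
Any center gives weight $v_j\le\frac16$ to some source $j$. If the center varies with $\delta$, one such $j$ recurs along a sequence $\delta\to0$. Take $\mathcal T=\mu_j$. A point on the $j$-th axis with $\theta_j^2=\frac9{10}\delta$ lies in $\Gamma$, so
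$$\mathrm T_\Gamma(\mathcal S\|\mathcal T)\ge\frac{1-v_j}{18}\cdot\frac{9\delta}{10}\ge\frac\delta{24}.$$
Any two source Hessians are at Frobenius distance $\sqrt2/9$. Up to $o(\delta)$, (P1) therefore claims the bound $\sqrt2\,\delta/36$, and the misprinted Theorem 1 claims $\delta/81$. Since $\theta_j^2\le\frac9{10}\delta$ on $\Gamma$, we also have $\frac12\max_{i\ne j}\mathrm T_\Gamma(\mu_i\|\mu_j)=\delta/40$. All three coefficients are smaller than $1/24$.

### D.2 Part (b): Sharpness

Take $d=1$, $\mathcal L_1=\frac12\theta^2$ and $\mathcal L_2=\frac{1+\varepsilon}2\theta^2$, with $\varepsilon>0$. Then $\Gamma=\{\theta^2\le\delta/(1+\varepsilon)\}$. At $(1-v)\mu_1+v\mu_2$, the objective in (2) equals $v\varepsilon\delta/(2+2\varepsilon)$, so $\mu^*=\mu_1$. For $\mathcal T=\mu_2$,
$$\mathrm T_\Gamma(\mathcal S\|\mathcal T)=\frac1{1+\varepsilon}\cdot\frac{\varepsilon\delta}2,\qquad B^{(1)}_{12}=B^{(2)}_{12}=\frac{\varepsilon\delta}2 .$$
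The ratio tends to $1$ as $\varepsilon\to0$.

### D.3 Part (c): Unrestricted Centers

Take three sample points with losses $\frac12\theta^\top H_i\theta$, where
$$H_0=\operatorname{diag}(1,1,\tfrac12),\qquad H_1=\operatorname{diag}(\tfrac54,1,1),\qquad H_2=\operatorname{diag}(1,\tfrac54,1).$$
Only points $1$ and $2$ are sources. The objective in (2) is nonnegative. It vanishes exactly when the Hessian $H_\mu$ of $\mathcal L_\mu$ satisfies $H_\mu\preceq H_1$ and $H_\mu\preceq H_2$. Hence the unique center is the point mass at point $0$.

Take $\mathcal T=\mu_1$. Evaluating at $(0,0,\sqrt\delta)\in\Gamma$ gives $\mathrm T_\Gamma(\mathcal S\|\mathcal T)\ge\delta/4$, whereas $B^{(1)}_{12}=B^{(2)}_{12}=\sqrt2\,\delta/8$.

### D.4 Part (d): The Gradient Hypothesis

Write $\theta=(x,y,z)\in\mathbb R^2\times\mathbb R\times\mathbb R$. Let $a_1,a_2,a_3\in\mathbb R^2$ be unit vectors with sum zero, and put $t_i=a_i^\top x$. Define
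$$\mathcal L_i=t_i+\tfrac12\|\theta\|_2^2+\tfrac12(y+6t_i)^2\quad(i=1,2,3),\qquad \mathcal L_4=\mathcal L_{\bar\mu}+z+9z^2,$$
where $\bar\mu=\frac13(\mu_1+\mu_2+\mu_3)$. Note that $\mathcal L_{\bar\mu}\ge0=\mathcal L_{\bar\mu}(0)$.

*The origin is a valid choice of $\theta^*$.* The gradients there are $(a_i,0,0)$ and $(0,0,1)$, so (1) holds and $G=1$. We check that no weakly Pareto optimal point does better.

At such a point, $0$ lies in the convex hull of the gradients, since otherwise a separating direction would violate (1). So some mixture of the losses is stationary there. In the variables $(x,y)$, this mixture is an average of $\mathcal L_1,\mathcal L_2,\mathcal L_3$. Let $\tau$ and $\sigma\ge\tau^2$ be the corresponding averages of $t_i$ and $t_i^2$.

Stationarity in $y$ gives $y=-3\tau$. Taking the inner product of the $x$-gradient with $x$ gives
$$0=\tau+\|x\|_2^2+6y\tau+36\sigma=\tau+\|x\|_2^2+36\sigma-18\tau^2 .$$
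Thus $\tau\le0$ and $y\ge0$. Since $\frac13\sum_{i\le3}a_i^\top\nabla_x\mathcal L_i=1+6y\ge1$, some gradient has norm at least $1$.

*The claimed bounds.* For $i\le3$, minimizing $\mathcal L_i$ with $t_i=t$ fixed leaves $t+\frac{19}2t^2$. Minimizing $\mathcal L_4$ with $z=t$ fixed leaves the same function. So all four gaps equal $\frac1{38}$.

At $(x,y,z)=(0,-\frac16,-\frac1{19})$, the first three gradients equal $(0,-\frac13,-\frac1{19})$ and the fourth equals $(0,-\frac13,0)$. The printed hypothesis therefore holds with $g=\frac25$. The gradients at the origin have largest pairwise distance $\sqrt3$. Up to $O(\delta)$, (P1) claims the bound $\frac{\sqrt3}2\sqrt\delta$ and (P2) claims $\frac25\sqrt\delta$.

*The transfer measure.* On $\Gamma$ we have $E_{\bar\mu}=\mathcal L_{\bar\mu}\le\delta/2$. Comparing $\mu^*$ with $\bar\mu$ in (2) gives $\mathrm T_\Gamma(\mu_1\|\mu^*)\le\delta/2$. Also $\mathcal L_1\ge-\mathcal L_2-\mathcal L_3\ge-\delta$ on $\Gamma$, so $E_1(0)\le\delta$. Together these give $E_{\mu^*}(0)\le\frac32\delta$.

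For $\sqrt\delta\le\frac19$, the point $(0,0,-\sqrt\delta)$ lies in $\Gamma$, so $E_4(0)\ge\sqrt\delta-\frac{19}2\delta$. With $\mathcal T=\mu_4$ we obtain
$$\mathrm T_\Gamma(\mathcal S\|\mathcal T)\ge E_4(0)-E_{\mu^*}(0)\ge\sqrt\delta-11\delta .$$
This contradicts both claimed bounds for small $\delta$. $\blacksquare$

## E More Related Work

**Hessian and Moment Alignment.** Confining $\Gamma$ to a ball by strong convexity and then applying Taylor's formula is the method of Hemati et al. (2023). Chen et al. (2025), the closest work, introduced the multi-source statement and the higher-order expansion. The use of weak Pareto optimality to obtain (4) is theirs, as is the step $E_{\mathcal T}\le\sum_jw_jE_j$. We know of no other proof of their theorem and of no earlier correction.

**Mixtures of Source Domains.** Bounding a discrepancy between two mixtures by the largest discrepancy between sources, as in our case $m=0$, appears in Lemma 1 of Albuquerque et al. (2019) for the $\mathcal H$-divergence. Zhang et al. (2021) use the same idea for the realizable transfer measure, and bound the transfer measure by twice the realizable one. Applied to the functions $f_i$, their route gives $2D$ for mixture centers. The new step here is the extremal pair $(k,p)$, which gives the sharp bound $D$ and the gradient bound (6).
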